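# Core-Stability in Federated Learning without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared predictor is *core-stable* if no coalition $S$ of the $n$ agents has an alternative that multiplies every member's utility by at least $n/|S|$, and some member's by more. Ray Chaudhury et al. (NeurIPS 2022) proved that such predictors exist when utilities lie in $[\varepsilon,1]$ and every conical combination of them has a convex set of maximizers. For neural networks they obtained a local and approximate guarantee.

We show that their hypothesis forces a natural *convexity gap* of the utility set to vanish, and we determine how large this gap may be. An exactly core-stable predictor exists whenever the gap is at most $\frac1{30}\max\{\varepsilon^2,\varepsilon/n\}$, so the tolerance stays positive as $n\to\infty$. The bound is optimal up to a constant factor, and for $n\le 1/(8\varepsilon)$ we find the exact threshold for the uniform gap.

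We then obtain exact and global core-stability for neural networks whose width does not depend on the number of agents. For averages of $k$ branches under a smooth convex loss, $k=\Theta(\min\{1/\varepsilon^2,n/\varepsilon\})$ is sufficient and, in the worst case, necessary. Sufficiently wide norm-bounded fully connected networks of any depth also contain a core-stable predictor.

## 1 Introduction

Federated learning trains one model for many agents whose data may differ widely. A model that is good on average can serve a sizeable group badly, and that group then has a reason to leave. Ray Chaudhury, Li, Kang, Li and Mehta [1] proposed core-stability as a remedy. It protects each group in proportion to its size, and it implies proportionality and Pareto-optimality.

Their existence theorem [1, Theorem 1] assumes that every non-negative combination of the utilities has a convex set of maximizers. Neural networks generally violate this, since permuting the neurons of a maximizer gives another maximizer while averaging the two need not. The guarantee for networks in [1, Theorem 3] therefore considers only deviations within a small ball, and it loses a factor larger than one. Later work avoided the assumption by moving to an ordinal notion of fairness [2].

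We keep the original notion and ask: *How much non-convexity can exact core-stability tolerate? Must this tolerance vanish as the federation grows? How wide must a network be to contain a predictor that no coalition can block with any other network of the same architecture?*

Approximating a stable point of the convexified problem gives only approximate stability. A coalition of $n-1$ agents blocks as soon as it gains a factor of $1+1/(n-1)$, so any fixed approximation error matters once $n$ is large. Our approach is to let coalitions block, one after another, and to prove that from a well-chosen start this process must stop.

**Our Contribution.** Let utilities lie in $[\varepsilon,1]$ and put $\rho=\max\{\varepsilon,1/n\}$.

- We define the convexity gap of an instance and show that it is zero under the hypothesis of [1, Theorem 1] (Section 3).
- We prove that a core-stable predictor exists whenever the gap is at most $\varepsilon\rho/30$. In particular, a gap of $\varepsilon^2/30$ is tolerated for every $n$ (Section 4.1).
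- For all $n\ge2$ and $\varepsilon\le1/32$, we construct an instance with gap at most $32\varepsilon\rho$ and no core-stable predictor. If also $n\le1/(8\varepsilon)$, the threshold for the uniform gap is exactly $\varepsilon/n$ (Section 4.2).
- We show that $\Theta(1/(\varepsilon\rho))$ branches are necessary and sufficient to guarantee core-stability in multi-branch networks (Section 4.3).
- We prove exact global existence for wide fully connected deep networks (Section 4.4). All existence results extend to weighted agents (Section 4.5).

## 2 Related Work

**The Core in Social Choice.** Classical existence theorems rest on balancedness [3] or on convex preferences [4]. With non-convex preferences, the classical response is to relax the core [5]. The utility-scaled core used here was studied by Fain, Munagala and Shah [6]. They present the folklore proof that the fractional Nash welfare optimum is in the core, and they give additive approximations for indivisible goods. We use that first-order argument. Section 4.3 also adapts their swap analysis of a shifted Nash welfare, which is related to the analysis of proportional approval voting [7].

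Recent results concern the variant in which a coalition receives a share of a budget. Becker, Greger and Peters [8] prove exact existence for approval-based committees, and Skowron [9] obtains the core up to one item for additive utilities. Pyne and Verma [10] go beyond concavity to subhomogeneous utilities, where they give an $e$-approximation and show that the exact core can be empty.

Sequences of blocking moves are known to reach the core of a transferable-utility game when that core is assumed non-empty [11]. We use such sequences to prove non-emptiness.

**Non-Convexity in Federated Learning.** The closest work is [1]. The proportional veto core of [2] exists for non-convex models, but it bounds ranks rather than utilities. That wide networks are nearly convex is a familiar idea, seen in Maurey's sampling argument [12, 13], in the convexity of norm-bounded classes of unbounded width [14], and in duality gaps of multi-branch networks [15]. What we add is that near-convexity yields *exact* stability, at a threshold independent of $n$. We know of no earlier result of this kind.

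## 3 Core-Stability and the Convexity Gap

**Problem Setup.** There are $n\ge2$ agents and a set $P$ of predictors. Agent $i$ has a utility $u_i:P\to[\varepsilon,1]$, where $0<\varepsilon\le1$. We assume only that the *utility set* $U=\{u(\theta):\theta\in P\}\subseteq\mathbb R^n$ is non-empty and compact. We write
$$w_i=1/n,\qquad w(S)=\sum_{i\in S}w_i,\qquad \rho=\max\{\varepsilon,1/n\},\qquad t_+=\max\{t,0\},$$
and $\Delta_n$ denotes the probability simplex in $\mathbb R^n$.

**Utility Functions.** The positive lower bound is part of the model of [1]. There, utility is $M$ minus the expected loss, with $M\ge(1+\varepsilon_0)\sup\ell$. Rescaling an agent's utility does not affect core-stability, and dividing by $M$ gives our normalization with $\varepsilon=\varepsilon_0/(1+\varepsilon_0)$. One may take for $\varepsilon$ the smallest ratio between an agent's worst and best utility, which can be much larger.

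**Definition 1 (Core-Stability [1, 6]).** A non-empty set $S\subseteq[n]$ *blocks* $\theta$ through $\theta'$ if $w(S)\,u_i(\theta')\ge u_i(\theta)$ for all $i\in S$, strictly for some $i\in S$. A predictor that is not blocked is *core-stable*. We use the same terms for utility vectors.

A predictor is *Pareto-optimal* if $[n]$ does not block it. By compactness of $U$, every predictor is weakly dominated by a Pareto-optimal one.

**Definition 2 (Convexity Gap).** The *convexity gap* $\gamma$ and the *uniform gap* $\gamma_\infty$ are
$$\gamma=\sup_{x\in\operatorname{conv}U}\ \sup_{\pi\in\Delta_n}\ \min_{y\in U}\ \sum_i\pi_i(x_i-y_i)_+,\qquad
\gamma_\infty=\sup_{x\in\operatorname{conv}U}\ \min_{y\in U}\ \max_i\,(x_i-y_i)_+ .$$

Both measure how well a single predictor can replace a lottery over predictors, and $\gamma\le\gamma_\infty$. The gap $\gamma$ asks only for a good replacement on average over the agents. This is what will let us bound it for networks independently of $n$.

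**Proposition 1.** *Suppose, as in [1, Theorem 1], that $P$ is a compact convex subset of a Euclidean space, the utilities are continuous, and each of their conical combinations has a convex set of maximizers. Then $\gamma=\gamma_\infty=0$.*

The proof is in Appendix A.

## 4 Core-Stability without Convexity

We first prove the existence theorem and its tightness, and then turn to neural networks. Complete proofs are in Appendices B–E.

### 4.1 Existence of Core-Stability under a Small Gap

Consider the following *blocking process*. Start from a predictor $\theta_0$ and improve it to a Pareto-optimal one. While the current predictor is blocked, move to any Pareto-optimal predictor through which it is blocked. In general this process can cycle. The next lemma gives a condition under which it cannot.

**Lemma 1.** *Let $x\in[\varepsilon,1]^n$, $p_i=w_i/(x_i-\varepsilon/2)$ and $\bar p=\sum_ip_i$. Suppose that $\theta_0\in P$ and $\gamma_1,\gamma_2\ge0$ satisfy $\gamma_1+\gamma_2\le\varepsilon\rho/30$ and*
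$$\sum_ip_i\,(u_i(\theta)-x_i)\le\gamma_1\bar p\quad\text{for all }\theta\in P,\tag{1}$$
$$\sum_ip_i\,(x_i-u_i(\theta_0))_+\le\gamma_2\bar p.\tag{2}$$
*Then every run of the blocking process from $\theta_0$ reaches a core-stable predictor $\theta^*$ within $\varepsilon n/5$ moves. Moreover, $u_i(\theta^*)\ge u_i(\theta_0)$ for all agents outside a set of weight at most $\varepsilon/5$.*

This leads to our main result.

**Theorem 1.** *A core-stable predictor exists if*
$$\text{(a)}\quad\gamma\le\frac1{30}\max\Big\{\varepsilon^2,\frac\varepsilon n\Big\},\qquad\text{or}\qquad\text{(b)}\quad\gamma_\infty\le\frac\varepsilon n .$$

*Proof Sketch.* For (a), let $x$ be the Nash bargaining solution of $\operatorname{conv}U$ with disagreement utility $\varepsilon/2$. Then (1) holds with $\gamma_1=0$, and the gap supplies $\theta_0$.

To see why Lemma 1 holds, read (1) as a budget constraint. Suppose the blocking coalitions so far have excluded a total weight $t$. The agents who were never excluded have gained a factor of about $1+t$. Up to an error of order $t^2$, this gain uses the entire budget share of the excluded agents. But excluded agents keep utility at least $\varepsilon$, which costs a further amount of order $t\varepsilon$. When $t$ is a small multiple of $\varepsilon$, the budget is exceeded by order $\varepsilon^2$. The full proof also rules out a single large move past this barrier. Part (b) is a one-step argument.

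**Implications.** By Proposition 1, the existence theorem of [1] is contained in the case $\gamma=0$. Theorem 1 needs no convexity of $P$ or of any set of maximizers, and $P$ may even be finite.

Neither method of [1] extends to any fixed positive gap. Let $\varepsilon\le1/32$, and let $U$ consist of all vectors in $[\varepsilon,1]^n$ with average at most $1/4$, together with
$$y=(\varepsilon,t,\dots,t),\qquad t=\frac{n+1}{4(n-1)}.$$
Every point of $\operatorname{conv}U$ has average at most $1/4+1/n$, so contracting it towards $(\varepsilon,\dots,\varepsilon)$ shows that $\gamma_\infty=O(1/n)$. Theorem 1 therefore applies for large $n$.

However, $\prod_iy_i<4e^2\varepsilon\,4^{-n}<4^{-n}$. So the product of utilities, which is the objective of CoreFed in [1], is maximized only at $(\frac14,\dots,\frac14)$. Agents $2,\dots,n$ block this point through $y$. Also, the fixed points used in [1] satisfy $\sum_iu_i(\theta')/u_i(\theta)\le n$ for all $\theta'$. Such a $\theta$ is core-stable and, by the AM–GM inequality, maximizes the product. Hence this instance has no such fixed point.

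### 4.2 Tightness of the Threshold

**Theorem 2.** *Let $n\ge2$, $\varepsilon\le1/32$ and $q=\lceil8\varepsilon n\rceil$. For every $g>q\varepsilon/(n-q+1)$ there is an instance with $\gamma\le\gamma_\infty\le g$ and no core-stable predictor. In particular, one may take $g=32\varepsilon\rho$, and if $n\le1/(8\varepsilon)$ one may take any $g>\varepsilon/n$.*

*Proof Sketch.* Among utility vectors of average at most $1/4$, allow all those that hold $q$ agents at utility $\varepsilon$. These deviations block every vector unless it is nearly efficient and gives every $q$ agents an average of at least $1/8$. Deleting those vectors creates only a small gap.

**Implications.** For both notions of gap, the threshold for guaranteed existence is $\Theta(\varepsilon^2+\varepsilon/n)$. The dependence on $\varepsilon$ cannot be removed, even for two agents.

### 4.3 Exact Core-Stability in Multi-Branch Networks

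Let $\{h_\vartheta:\vartheta\in\Theta\}$ be a family of measurable *branches* with values in the ball of radius $B$ of a Euclidean space. Here $\Theta$ is a compact metric space, and $h_\vartheta(X)$ is continuous in $\vartheta$ for each input $X$. A *$k$-branch network* is
$$f=\frac1k\sum_{j=1}^kh_{\vartheta_j}.$$
If a branch is one neuron with its output weight, these are two-layer networks of width $k$. If a branch is a deep network, they are ensembles.

Agent $i$ has data distribution $\mathcal P_i$ and utility
$$u_i(f)=1-\mathbb E_{(X,Y)\sim\mathcal P_i}\,\ell(f(X),Y),\tag{3}$$
which we assume lies in $[\varepsilon,1]$ for all $k$-branch networks. On the ball of radius $B$, the loss $\ell(\cdot,Y)$ is convex, and its gradient is $\beta$-Lipschitz with norm at most $L$. Put $\Lambda=\max\{2BL,2\beta B^2\}$. Convexity is assumed in the prediction only, as holds for the squared, logistic and softmax cross-entropy losses.

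**Theorem 3.** *(a) If $k\ge270\,\Lambda\min\{1/\varepsilon^2,n/\varepsilon\}$, then the class of $k$-branch networks contains a core-stable predictor.*

*(b) Let $n\ge2$, $\varepsilon\le1/32$ and $1\le k\le\frac1{4000}\min\{1/\varepsilon^2,n/\varepsilon\}$. There are branches, data distributions and a loss with $\Lambda<9$ for which no $k$-branch network is core-stable.*

*Proof Sketch.* For (a), maximize a shifted Nash welfare over $k$-branch networks. No replacement of one branch improves it, and this gives (1) with $\gamma_1=9\Lambda/k$. For (b), realize each deviation from Theorem 2 by $k$ noisy branches whose noise cancels. An unblocked network must mix different kinds of deviations. Its noise then fails to cancel and costs $\Omega(1/k)$.

### 4.4 Exact Core-Stability in Deep Neural Networks

Now consider fully connected networks with inputs $\|X\|_\infty\le1$, $D\ge1$ hidden layers of width $k$, a $1$-Lipschitz activation $\sigma$, and a scalar affine output. Every hidden or output neuron has bias in $[-V,V]$ and incoming weights of $\ell_1$-norm at most $V$. Set
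$$B_0=1,\qquad B_l=|\sigma(0)|+V(1+B_{l-1}),\qquad B=\max_{l\le D}B_l.$$
At any width, $B$ bounds the output of every hidden neuron.

Utilities are given by (3) and lie in $[\varepsilon,1]$. The loss is convex and $L$-Lipschitz in the prediction on $[-V(1+B),V(1+B)]$, with $L,V>0$. Neither the loss nor the activation needs to be smooth.

**Theorem 4.** *Let $m=\big\lceil\big(30LB(V+\dots+V^D)/(\varepsilon\rho)\big)^2\big\rceil$. If $k\ge m^D$, then this class of networks contains a core-stable predictor.*

*Proof Sketch.* A lottery over networks is dominated by their average, which is a wider network. Sampling its neurons layer by layer shows that $\gamma\le\varepsilon\rho/30$.

**Implications.** In Theorems 3 and 4, coalitions may deviate to any parameters of the architecture, and there is no approximation factor. Since $\rho\ge\varepsilon$, one width suffices for every number of agents and all data distributions. The input dimension enters only through the norm bounds. We do not claim that the width in Theorem 4 is optimal.

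### 4.5 Weighted Core-Stability

Allowing arbitrary weights $w_i>0$ with sum one in Definition 1 gives the weighted core-stability of [1]. Our existence proofs use the weights only through $\sum_iw_i=1$ and a lower bound on each $w_i$. Hence Lemma 1 and Theorems 1, 3(a) and 4 hold for weighted agents, with $1/n$ replaced by $\min_iw_i$. In particular, $\gamma\le\varepsilon^2/30$ guarantees existence for every choice of weights.

## 5 Conclusion

Exact core-stability survives a convexity gap of order $\varepsilon^2+\varepsilon/n$, and in general no more. As a result, it is attainable by networks of bounded width in federations of any size.

These are existence results. The widths are large when $\varepsilon$ is small, and each move of the blocking process requires a global search. Efficient training remains open, as does the optimal width for specific branch families such as ReLU neurons.

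## A Missing Proof from Section 3

### Proof of Proposition 1

We follow Kakutani's proof of the minimax theorem [16]. His fixed point theorem says that a correspondence from a non-empty compact convex Euclidean set to itself has a fixed point if its graph is closed and its values are non-empty and convex.

Fix $x\in\operatorname{conv}U$ and consider, on $P\times\Delta_n$, the correspondence
$$(\theta,\alpha)\ \mapsto\ \operatorname*{argmax}_{\theta'\in P}\ \alpha\cdot u(\theta')\ \times\ \operatorname*{argmin}_{\alpha'\in\Delta_n}\ \alpha'\cdot(u(\theta)-x).$$
Its values are non-empty by compactness and convex by hypothesis. Its graph is closed by continuity. At a fixed point $(\theta,\alpha)$,
$$\min_i\,(u_i(\theta)-x_i)=\alpha\cdot(u(\theta)-x)=\max_{y\in\operatorname{conv}U}\alpha\cdot y-\alpha\cdot x\ge0 .$$
Thus $u(\theta)\ge x$, and so $\gamma_\infty=0$. ∎

## B Missing Proofs from Section 4.1

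### B.1 Proof of Lemma 1

Improving $\theta_0$ preserves (2), so assume it is Pareto-optimal. A coalition that blocks through a predictor also blocks through any predictor dominating it. Hence the process stops only at a core-stable predictor.

Let $\theta_0,\theta_1,\dots$ be a run, where $S_j$ blocks $\theta_{j-1}$ through $\theta_j$. Put
$$s_j=w(S_j),\qquad\Pi_j=s_1\cdots s_j,\qquad A_j=S_1\cap\dots\cap S_j,\qquad\tau=\varepsilon/5,$$
with $\Pi_0=1$ and $A_0=[n]$. Pareto-optimality gives $S_j\ne[n]$. For $i\in S_j$ we have $s_j\ge s_ju_i(\theta_j)\ge u_i(\theta_{j-1})\ge\varepsilon$. Therefore
$$\rho\le s_j\le1-1/n,\qquad\text{and}\qquad \Pi_j\,u_i(\theta_j)\ge u_i(\theta_0)\quad\text{for }i\in A_j.\tag{4}$$

We have the identity $1-\Pi_m=\sum_{j\le m}\Pi_{j-1}(1-s_j)$. So whenever $\Pi_{m-1}\ge1/(1+\tau)$,
$$1-w(A_m)\le\sum_{j\le m}(1-s_j)\le(1+\tau)(1-\Pi_m).\tag{5}$$
If also $\Pi_m\ge1/(1+\tau)$, the right side is at most $\tau$. Then $m\le\tau n$ and $w(A_m)\ge1-\tau$. By (4), the lemma thus follows once we show that $\Pi_m\ge1/(1+\tau)$ throughout the run.

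Suppose $m$ is the first index where this fails. Write $\Pi=\Pi_m$, $A=A_m$, $d_i=(x_i-u_i(\theta_0))_+$ and $p(T)=\sum_{i\in T}p_i$.

*Step 1: bounds on $\Pi$ and $w(A)$.* We have $\Pi=\Pi_{m-1}s_m\ge\rho/(1+\tau)$. We also have $1-\Pi>\tau/(1+\tau)\ge\varepsilon/6$ and $1-\Pi\ge1/n$. Together with (5), this gives
$$\Pi\ge\frac{5\rho}6,\qquad1-\Pi>\frac\rho6,\qquad\Pi-w(A)\le\tau(1-\Pi).\tag{6}$$
Since $w(A_{m-1})\ge1-\tau$ and $s_m\ge\varepsilon$, we further have $w(A)\ge s_m-\tau\ge\frac45s_m$.

*Step 2: a lower bound on $p(A)$.* For $i\in A$, (4) and $u_i\le1$ give $x_i\le u_i(\theta_0)+d_i\le\Pi+d_i$. Hence $w_i\le p_ix_i\le p_i(\Pi+d_i)$. Summing over $A$ and using (2),
$$\tfrac45s_m\le w(A)\le\Pi\,p(A)+\gamma_2\bar p.$$
Multiply by $\varepsilon/(4s_m)$ and use $s_m\ge\max\{\Pi,\varepsilon\}$ to obtain
$$\tau\le\frac\varepsilon4\,p(A)+\frac{\gamma_2}4\,\bar p.\tag{7}$$

*Step 3: the budget is exceeded.* Since $\sum_ip_i(x_i-\varepsilon/2)=1$, condition (1) implies
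$$\sum_i\Pi\,p_i\,\big(u_i(\theta_m)-\varepsilon/2\big)\le\Pi+\gamma_1\bar p.$$
A term with $i\notin A$ is at least $\Pi p_i\varepsilon/2$. By (4), a term with $i\in A$ is at least
$$p_i\Big(x_i-d_i-\frac{\Pi\varepsilon}2\Big)=w_i+\frac\varepsilon2(1-\Pi)p_i-p_id_i.$$
Using (2), and then (6) and (7), we get
$$\begin{aligned}
\frac\varepsilon2(1-\Pi)\,p(A)+\frac\varepsilon2\Pi\,p([n]\setminus A)
&\le\Pi-w(A)+(\gamma_1+\gamma_2)\bar p\\
&\le\frac\varepsilon4(1-\Pi)\,p(A)+\frac54(\gamma_1+\gamma_2)\bar p.
\end{aligned}$$
By the first two bounds in (6),
$$\frac54(\gamma_1+\gamma_2)\bar p\ \ge\ \frac\varepsilon4(1-\Pi)\,p(A)+\frac\varepsilon2\Pi\,p([n]\setminus A)\ >\ \frac{\varepsilon\rho}{24}\,\bar p.$$
Thus $\gamma_1+\gamma_2>\varepsilon\rho/30$, a contradiction. ∎

### B.2 Proof of Theorem 1

(a) Let $x$ maximize $\sum_iw_i\log(x_i-\varepsilon/2)$ over the compact convex set $\operatorname{conv}U$. The gradient at $x$ is the vector $p$ of Lemma 1, so first-order optimality gives (1) with $\gamma_1=0$. Definition 2 with $\pi=p/\bar p$ gives a predictor $\theta_0$ satisfying (2) with $\gamma_2=\gamma$. Now apply Lemma 1.

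(b) Let $I$ be the set of agents whose utility exceeds $\varepsilon$ somewhere. If $I$ is empty, every predictor is core-stable. Otherwise, by averaging, some point of $\operatorname{conv}U$ exceeds $\varepsilon$ in every coordinate of $I$. Let $x$ maximize $\prod_{i\in I}(x_i-\varepsilon)^{w_i}$ over $\operatorname{conv}U$. Then $x_i>\varepsilon$ on $I$, and first-order optimality gives
$$\sum_{i\in I}w_i\,\frac{u_i(\theta')-\varepsilon}{x_i-\varepsilon}\le w(I)\le1\qquad\text{for all }\theta'\in P.\tag{8}$$

Choose a Pareto-optimal $\theta$ with $u_i(\theta)\ge x_i-\varepsilon/n$ for all $i$. Suppose $S$ blocks $\theta$ through $\theta'$, and let $s=w(S)$. Then $s\le1-1/n$. Each $i\in S$ has $u_i(\theta')\ge\varepsilon/s>\varepsilon$, so $S\subseteq I$. For $i\in S$,
$$s\,(u_i(\theta')-\varepsilon)\ge u_i(\theta)-s\varepsilon\ge x_i-\varepsilon,$$
with strict inequality for some $i$. So the terms of (8) indexed by $S$ sum to more than $w(S)/s=1$. The remaining terms are non-negative, which contradicts (8). ∎

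## C Missing Proofs from Section 4.2

Let $\varepsilon\le1/32$, $q=\lceil8\varepsilon n\rceil$ and $\delta=q/n$. Either $q=1$ or $q\le16\varepsilon n$, so
$$8\varepsilon\le\delta\le\min\{1/2,\,16\rho\}.$$
For a vector $z\in\mathbb R^n$ write $\operatorname{av}(z)=\frac1n\sum_iz_i$. Define
$$K=\{z\in[\varepsilon,1]^n:\operatorname{av}(z)\le1/4\},\qquad K_Q=\{z\in K:z_i=\varepsilon\text{ for }i\in Q\},\qquad K^*=\bigcup_{|Q|=q}K_Q.$$

**Lemma 2.** *If $z\in K$ is not blocked through any vector of $K^*$, then $\operatorname{av}(z)\ge1/4-\delta\varepsilon$, and any $q$ coordinates of $z$ have average at least $1/8$.*

*Proof.* Order the agents so that $z_1\le\dots\le z_n$, and let $\mu_j$ be the average of $z_1,\dots,z_j$. No index $1\le j\le n-q$ can satisfy
$$z_j<j/n\qquad\text{and}\qquad\mu_j+(1-j/n)\varepsilon<1/4.\tag{9}$$
Otherwise, set $y_i=(n/j)z_i+\zeta$ for $i\le j$ and $y_i=\varepsilon$ for $i>j$. For small $\zeta>0$ we have $y\in K^*$, and $\{1,\dots,j\}$ blocks $z$ through $y$.

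Let $j$ be the largest index at most $n-q$ with $z_j<j/n$, and let $j=0$ if there is none. Suppose $j<n-q$. Then $z_{n-q}\ge1-\delta\ge1/2$, so $z_l\ge\min\{l/n,1/2\}$ for all $l>j$. The numbers $\min\{l/n,1/2\}$ are non-decreasing in $l$, and their average over $[n]$ is at least $\int_0^1\min\{t,1/2\}\,dt=3/8$. So the last $n-j$ coordinates of $z$ have average at least $3/8$. Since $\operatorname{av}(z)\le1/4$, we get $j\ge1$ and $\mu_j\le1/4-(1-j/n)/8$. Then $j$ satisfies (9), which is impossible.

Hence $j=n-q$, and the failure of (9) gives
$$\operatorname{av}(z)\ge\mu_{n-q}\ge1/4-\delta\varepsilon.$$
The largest $q$ coordinates therefore have average at most
$$\frac{1/4-(1-\delta)(1/4-\delta\varepsilon)}\delta\le\frac14+\varepsilon.$$
Since $n-q\ge q$, the same bound holds for the largest $n-q$ coordinates. Thus
$$\delta\mu_q\ge\frac14-\delta\varepsilon-(1-\delta)\Big(\frac14+\varepsilon\Big)=\frac\delta4-\varepsilon\ge\frac\delta8.\qquad∎$$

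### Proof of Theorem 2

Take
$$U=K^*\ \cup\ \Big\{z\in K:\operatorname{av}(z)\le\frac14-\frac{n-q+1}n\,g\Big\},$$
with $P=U$ and $u$ the identity. A vector in $K^*$ has $q$ coordinates equal to $\varepsilon<1/8$. A vector in the second set has average below $1/4-\delta\varepsilon$. By Lemma 2, every vector in $U$ is blocked.

For $x\in\operatorname{conv}U\subseteq K$, put $y_i=\max\{x_i-g,\varepsilon\}$, so that $y\in K$. If at least $q$ coordinates of $y$ equal $\varepsilon$, then $y\in K^*$. Otherwise at least $n-q+1$ coordinates have dropped by $g$, and $y$ lies in the second set. Hence $\gamma_\infty\le g$.

Finally, $q\varepsilon/(n-q+1)<2\delta\varepsilon\le32\varepsilon\rho$, and $q=1$ when $n\le1/(8\varepsilon)$. ∎

## D Missing Proofs from Section 4.3

### D.1 Proof of Theorem 3(a)

By dominated convergence the utilities are continuous on $\Theta^k$, so $U$ is compact. Put $\eta=\Lambda/k\le\varepsilon\rho/270$. Let $f=\frac1k\sum_jh_j$ maximize
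$$\Phi(f)=\sum_iw_i\log\big(u_i(f)-\varepsilon/2-\eta\big)$$
over $k$-branch networks. Set $x=u(f)$, $c_i=x_i-\varepsilon/2\ge4\eta$ and $p_i=w_i/c_i$. For a branch $h$, define
$$a_i(h)=-\mathbb E_{\mathcal P_i}\big\langle\nabla\ell(f(X),Y),\,h(X)-f(X)\big\rangle.$$
By convexity of the loss, every network $f'=\frac1k\sum_jh'_j$ satisfies
$$u_i(f')-x_i\le\frac1k\sum_ja_i(h'_j).\tag{10}$$
Taking all branches equal to $h$ gives $-a_i(h)\le x_i-\varepsilon$ for every branch $h$. Since $\sum_ja_i(h_j)=0$, it follows that
$$\frac1k\sum_j\big(a_i(h_j)\big)_+=\frac1k\sum_j\big(-a_i(h_j)\big)_+\le x_i-\varepsilon.$$

Fix a branch $h$. Let $f_j=f+(h-h_j)/k$ be the network with $h_j$ replaced by $h$, and let $t_{ij}=u_i(f_j)-x_i$. Pointwise, $\|f_j-f\|\le2B/k$. The gradient bound and smoothness of the loss therefore give
$$|t_{ij}|\le\eta,\qquad k\,t_{ij}\ge a_i(h)-a_i(h_j)-\eta.$$
Consequently,
$$\sum_jt_{ij}\ge a_i(h)-\eta,\qquad\sum_j(-t_{ij})_+\le2(x_i-\varepsilon)+\eta\le2c_i.\tag{11}$$

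For $|t|\le\eta$ we have
$$\log\frac{c_i-\eta+t}{c_i-\eta}\ \ge\ \frac t{c_i-\eta+t}\ \ge\ \frac t{c_i}-\frac{4\eta}{c_i^2}(-t)_+.$$
The second inequality holds because $c_i-\eta+t\in[c_i-2\eta,c_i]$ and $1/(c_i-2\eta)\le1/c_i+4\eta/c_i^2$. By optimality of $f$ and (11),
$$0\ge\sum_j\big(\Phi(f_j)-\Phi(f)\big)\ge\sum_ip_i\big(a_i(h)-9\eta\big).$$
This holds for every branch $h$. So (10) yields (1) with $\gamma_1=9\eta\le\varepsilon\rho/30$. Condition (2) holds for $\theta_0=f$ with $\gamma_2=0$, and Lemma 1 completes the proof. ∎

### D.2 Proof of Theorem 3(b)

We use $q$, $\delta$, $K$ and $K_Q$ from Appendix C.

*Construction.* Let $\omega=(\omega_{Q,j})$ be independent uniform signs, indexed by the $q$-element sets $Q\subseteq[n]$ and by $j\in[k]$. Put
$$\xi_{Q,j}=\frac12\Big(\omega_{Q,j}-\frac1k\sum_{l=1}^k\omega_{Q,l}\Big),$$
so that $|\xi_{Q,j}|\le1$ and $\sum_j\xi_{Q,j}=0$. The input of agent $i$ is $(i,\omega)$, and labels play no role.

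Branches are indexed by triples $(Q,j,a)$ with $a\in K_Q$, which form a compact set. The branches and the loss are
$$h_{Q,j,a}(i,\omega)=\big(a_i-\varepsilon,\ \sqrt{a_i-\varepsilon}\;\xi_{Q,j}\big),\qquad\ell(t_1,t_2)=1-\varepsilon-t_1+t_2^2.$$
All branches, and hence all networks, take values in the convex set $\{t_2^2\le t_1\le1-\varepsilon\}$. On this set $0\le\ell\le1-\varepsilon$, so utilities lie in $[\varepsilon,1]$. We may take $B=\sqrt2$, $L=3$ and $\beta=2$, which gives $\Lambda<9$.

Consider a network $f$ with branches $(Q_l,j_l,a^l)$, $l\in[k]$. Let $z=\frac1k\sum_la^l\in K$, and let $v_i$ be the expected square of its second output for agent $i$. Then $u(f)=z-v\in K$. The branches $(Q,1,a),\dots,(Q,k,a)$ give $v=0$ and $u(f)=a$. So every vector of $K^*$ is the utility vector of a network.

*A core-stable network must mix.* Suppose $f$ is core-stable. Lemma 2 gives $\operatorname{av}(z)-\operatorname{av}(v)\ge1/4-\delta\varepsilon$. Hence
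$$\operatorname{av}(v)\le\delta\varepsilon\le16\varepsilon\rho,\qquad\operatorname{av}(z)-\varepsilon\ge3/16.\tag{12}$$
Let $m_Q$ be the number of branches with $Q_l=Q$. Every $i\in Q$ has $u_i(f)\le z_i\le\varepsilon+1-m_Q/k$. The second conclusion of Lemma 2 therefore gives $1-m_Q/k\ge1/8-\varepsilon\ge3/32$ for every $Q$.

*Mixing is costly.* Fix $i$, and let $b_{Q,j}$ be the sum of $\sqrt{a^l_i-\varepsilon}$ over all $l$ with $(Q_l,j_l)=(Q,j)$. For each $Q$, at most $m_Q$ of these numbers are non-zero. Independence of the signs and the Cauchy–Schwarz inequality give
$$v_i=\frac1{4k^2}\sum_Q\Big[\sum_jb_{Q,j}^2-\frac1k\Big(\sum_jb_{Q,j}\Big)^2\Big]\ge\frac1{4k^2}\sum_Q\Big(1-\frac{m_Q}k\Big)\sum_jb_{Q,j}^2 .$$
Each $b_{Q,j}$ is a sum of non-negative terms, so $\sum_{Q,j}b_{Q,j}^2\ge\sum_l(a_i^l-\varepsilon)=k(z_i-\varepsilon)$. Thus $v_i\ge\frac3{128k}(z_i-\varepsilon)$.

Averaging over $i$ and using (12), we get $9/(2048k)\le16\varepsilon\rho$. This forces $k>1/(4000\,\varepsilon\rho)$, contrary to the assumption on $k$. ∎

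## E Missing Proof from Section 4.4

### Proof of Theorem 4

The parameter set is compact and the utilities are continuous, so $U$ is compact. Let $\mathcal G_l$ be the set of functions computed by networks with $l$ hidden layers of arbitrary finite widths, under the same bounds on weights and biases.

**Claim.** *For every input distribution $\nu$ and every $F\in\mathcal G_l$, some $f\in\mathcal G_l$ with all hidden layers of width at most $m^l$ satisfies*
$$\|F-f\|_{L^2(\nu)}\le e_l:=B(V+\dots+V^l)/\sqrt m.$$

We apply Maurey's argument [12, 13] inductively. For $l=0$ take $f=F$, with $e_0=0$. For $l\ge1$ write $F=b+\sum_jv_j\sigma(F_j)$ with $F_j\in\mathcal G_{l-1}$. The case $v=0$ is trivial. Otherwise draw $J_1,\dots,J_m$ independently, with $\Pr[J_t=j]=|v_j|/\|v\|_1$, and put
$$\hat F=b+\frac{\|v\|_1}m\sum_{t=1}^m\operatorname{sign}(v_{J_t})\,\sigma(F_{J_t}).$$
At each input, $\hat F$ has mean $F$ and variance at most $V^2B^2/m$. So some outcome satisfies $\|F-\hat F\|_{L^2(\nu)}\le VB/\sqrt m$.

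Now replace each $F_{J_t}$ by its approximation of width at most $m^{l-1}$. Since $\sigma$ is $1$-Lipschitz, this adds an error of at most $Ve_{l-1}$, for a total of at most $e_l$. Placing the $m$ subnetworks side by side gives width at most $m^l$ and respects all bounds on the parameters. This proves the claim.

Let $x=\sum_j\lambda_ju(f_j)\in\operatorname{conv}U$ and $\pi\in\Delta_n$. Placing the networks $f_j$ side by side and averaging their output layers shows that $F=\sum_j\lambda_jf_j$ lies in $\mathcal G_D$. With $u_i(F)$ defined by (3), convexity of the loss gives $u_i(F)\ge x_i$.

Let $\nu$ be the input marginal of $\sum_i\pi_i\mathcal P_i$. Take $f$ from the claim and pad it to width $k$ with zero weights. Then
$$\sum_i\pi_i\,(x_i-u_i(f))_+\le L\,\|F-f\|_{L^1(\nu)}\le Le_D\le\frac{\varepsilon\rho}{30}.$$
Hence $\gamma\le\varepsilon\rho/30$, and Theorem 1(a) applies. ∎
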